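# Distribution-Free Minimum Volume Predictive Regions On A Range Of Finite Volume: A Characterization For Independent And Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal C$ be a pointwise measurable class of subsets of a response space of volume one. We ask when a predictive region can have coverage probability $\alpha$ under every distribution, together with nearly the smallest volume available in $\mathcal C$. The answer is governed by the amount $D_n$ by which a class overfits $n$ independent uniform points. For independent data, the minimax excess volume tends to zero if and only if, for every $v<\alpha$, the overfit of the members with volume below $v$ tends to zero. The same condition is necessary and sufficient for stationary processes with any prescribed strong mixing rate. Suppose that the supremum of the volumes in $\mathcal C$ lies strictly between $0$ and $\alpha$, and that $0<a<1/2$. Then the minimax excess volume for independent data is of order $n^{-a}$ exactly when $D_n$ is, and in that case mixing coefficients $j^{-b}$ change the order to $n^{-a}+n^{-b/(1+b)}$. The upper bounds are tied to an identity: the minimax regret for the excess mass at unit level, over all individual sequences, equals $nD_n$. A localized version competes with the conditional minimum volume predictor for Markov processes and for stationary mixing processes.

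*Keywords:* Conformal prediction, convex sets, excess mass, individual sequence, minimax rate, minimum volume predictor, strong mixing.

## 1 Introduction

A predictive region has to contain the future observation as often as it promises, and it is useful only if it is small. For skewed or multimodal predictive distributions, these requirements lead to the minimum volume predictor (MV-predictor): the smallest set with the nominal coverage probability in a class $\mathcal C$ chosen by the forecaster. Polonik and Yao (2000) estimated it for time series by inserting a kernel estimator of the conditional distribution into its definition. They obtained root-$nh^d$ limit theorems for its coverage and volume, assuming smooth densities, geometric strong mixing, and bracketing entropy of order $\epsilon^{-\gamma}$ with $\gamma<1/3$. Their conditions restrict the class, the distribution and the dependence all at once. This raises a basic question. Which classes can a forecaster compete with, at what rate, and what does dependence add to the cost?

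The available answers are mostly sufficient conditions. For independent data, Einmahl and Mason (1992), Polonik (1997) and Scott and Nowak (2006) work with uniform convergence of the empirical distribution over $\mathcal C$. Lei, Robins and Wasserman (2013) and Ohn (2026) study the size of conformal regions under assumptions on the density. Gao, Shan, Srinivas and Vijayaraghavan (2025) show that no distribution-free method can compete with all measurable sets, and that Vapnik-Chervonenkis (VC) classes can be handled. This leaves open the classes in between, such as the convex sets.

For time series, Zhai, Cheng and Wu (2026) analyze the length of conformal intervals under functional dependence. Deb and Mukherjee (2024) study how mixing and bracketing entropy interact in empirical process bounds. In the online setting, Lai and Raskutti (2026) aggregate finitely many regions under a coverage constraint. Srinivas (2025) shows that, for arbitrary sequences, one cannot match both the coverage and the length of the best interval in hindsight. We know of no earlier necessary and sufficient condition on the class, even for independent data.

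In this paper we give such a condition, for responses in a set of finite volume. It involves only the overfit $D_n$, which is the expected largest amount by which the empirical frequency of a member of $\mathcal C$ exceeds its volume when the data are uniform white noise. We first construct a predictor whose running coverage never falls below $\alpha$, whatever the data. Its excess volume over a competitor $C$ is at most a multiple of $D_n$, plus terms that involve only a step size and the single binary sequence $1(Y_t\in C)$. No uniform law of large numbers is required of the data.

We then prove a converse for every class whose volumes are bounded away from $\alpha$ from below: any distribution-free predictor with small excess volume forces $D_n$ to be small. For polynomial rates slower than $n^{-1/2}$, the two bounds agree up to constants. At the rate $n^{-1/2}$ they differ by a logarithmic factor.

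Several ingredients are borrowed.

- Completing the data with artificial noise goes back to Cover (1965) for binary sequences, and was developed by Rakhlin, Shamir and Sridharan (2012).
- Steinwart, Hush and Scovel (2005) treated level set estimation as classification against uniform noise.
- In smoothed online learning, dependent data are compared with independent draws from a reference measure (Haghtalab, Roughgarden and Shetty 2021, Block *et al.* 2022, Haghtalab *et al.* 2022). That theory assumes bounded conditional densities. We need no such assumption, because a concentration of probability can be covered at little cost in volume.
- Coverage is controlled by the feedback rule of Gibbs and Candès (2021), used as a dual update as in Mahdavi, Jin and Yang (2012).
- The converse measures sets of coverable $k$-tuples, in the spirit of Talagrand (1987). It uses a predictor to describe such tuples, which is akin to the passage from learning to compression in David, Moran and Yehudayoff (2016).

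The predictor is described in §2, after three motivating examples. The theorems are stated in §3 and applied to particular classes in §4. Proofs are given in the Appendix, and the standard inequalities they use are listed in the Addendum.

## 2 Methodology

The responses $Y_t$ take values in a Borel set $\mathcal Y\subset\mathbf R^{d'}$ of finite positive volume. We write $|A|$ for the Lebesgue measure of $A$, in units such that $|\mathcal Y|=1$. Any atomless probability measure could serve as the volume instead. The level $\alpha\in(0,1)$ is fixed, and $L=1/(1-\alpha)$.

The class $\mathcal C$ consists of Borel subsets of $\mathcal Y$ and contains the empty set. We assume that it is *pointwise measurable*: there is a countable $\mathcal C_0\subset\mathcal C$ such that the indicator of each member of $\mathcal C$ is the pointwise limit of a sequence of indicators from $\mathcal C_0$. Predictors may use random numbers that are independent of the data, and their indicators are jointly measurable.

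### 2.1 Three toy models

First let $\mathcal C$ be the closed convex subsets of the unit square, and let the $Y_t$ be independent and uniform on a circle. The smallest convex set containing a fraction $\alpha$ of the sample is an inscribed polygon. It contains the next observation with probability zero. Thus the empirical MV-predictor fails, as does uniform convergence over $\mathcal C$. Nevertheless we shall compete with this class at the rate $n^{-1/2}$, uniformly over all distributions.

Next consider the intervals $[\vartheta,\vartheta+1/2)$ with $\vartheta$ in a range $[l,r]$, initially $[0,1/2]$. Let $l'<r'$ be the points that trisect the range. According to a fair coin, either put $Y_t=l'$ and pass to the range $[l,l']$, or put $Y_t=r'+1/2$ and pass to $[r',r]$. One interval of the class contains all of $Y_1,\ldots,Y_n$. However, a predictor confined to the class succeeds with probability at most $1/2$ at each step. A general method must therefore be allowed to leave the class.

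Finally, let $\mathcal C$ consist of the unions of $j$ closed intervals with total length less than $2^{-j}$, for $j=2,3,\ldots$. Its metric entropy for the distance $|A\triangle B|$ is only $O(\log^2(1/\epsilon))$. But it contains every finite set, and Theorem 3.5 shows that no distribution-free predictor can compete with it. So finite VC dimension is not necessary, and small metric entropy is not sufficient.

### 2.2 Excess volume and overfit

For a distribution $F$ on $\mathcal Y$, put
$$\mu_{\mathcal C}(\alpha;F)=\inf\{|C|:\ C\in\mathcal C,\ F(C)\ge\alpha\},\qquad \inf\emptyset=\infty .$$

**Definition 2.1** *Let $\mathcal P$ be a family of strictly stationary processes. A region $\widehat A$ constructed from $Y_1,\ldots,Y_n$ is* valid *if $P(Y_{n+1}\in\widehat A)\ge\alpha$ for every process in $\mathcal P$. The* minimax excess volume *is*
$$r_n(\mathcal P)=\inf_{\widehat A\ \mathrm{valid}}\ \sup_{\mathcal P}\ \{E|\widehat A|-\mu_{\mathcal C}(\alpha;F)\}_+ ,$$
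*where $F$ is the marginal distribution of the process. We write $r_n$ when $\mathcal P$ consists of all i.i.d. sequences.*

**Definition 2.2** *Let $P_n$ be the empirical distribution of independent uniform points $U_1,\ldots,U_n$ in $\mathcal Y$. The* overfit *of $\mathcal C$ is*
$$D_n=D_n(\mathcal C)=E\sup_{C\in\mathcal C}\{P_n(C)-|C|\}.$$

The overfit contains no unknown quantity. By Jensen's inequality $nD_n$ is nondecreasing. The sequence $r_n$ is nonincreasing, since observations may be discarded.

Reporting $\mathcal Y$ with probability $\alpha$, and the empty set otherwise, is valid and has expected volume $\alpha$. Hence only sets of volume below $\alpha$ are serious competitors. We write $\mathcal C_v=\{C\in\mathcal C:|C|<v\}$, which is again pointwise measurable.

### 2.3 The union predictor

Fix a horizon $n$ and a constant $\Lambda\ge1$. A *noise term* is the random set function
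$$\zeta(C)=\Lambda J\,1(U\in C)-|C|,$$
where $U$ is uniform on $\mathcal Y$ and $J$ is an independent Bernoulli variable with mean $1/\Lambda$. Note that $E\zeta(C)=0$.

Suppose that a weight $u_t\in[0,1]$ and a price $p_t\in[0,\Lambda]$ are chosen before $Y_t$ is seen. The score of $C$ is the weighted excess mass
$$S_t(C)=\sum_{i\le t}u_i\{p_i1(Y_i\in C)-|C|\},\qquad S_0=0 .$$
At time $t$, draw fresh independent noise terms $\zeta_{t+1},\ldots,\zeta_n$ and a uniform variable $\xi$ on $(0,1)$. Put
$$G_t(C)=S_{t-1}(C)-u_t|C|+\sum_{i=t+1}^n\zeta_i(C),$$
$$R_t=\bigcup\Big\{C\in\mathcal C:\ G_t(C)>\sup_{\mathcal C}G_t-u_tp_t\xi\Big\}.\tag{2.1}$$
Thus the unobserved part of the sample is replaced by uniform noise, and all nearly optimal sets are merged. The union is empty if $u_tp_t=0$. It does not change when $\mathcal C$ is replaced by $\mathcal C_0$, so it is measurable.

To obtain the nominal coverage, take $\Lambda=2L$ and a step size $\eta\in(0,1]$. Starting from $z_1=2L+\eta$, define
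$$p_t=\min\{(z_t)_+,2L\},\qquad u_t=\min\{1,(2-z_t/L)_+\}.$$
Report $A_t=R_t$ with probability $u_t$, and $A_t=\mathcal Y$ otherwise. After observing $Y_t$, put
$$z_{t+1}=z_t+\eta\{\alpha-1(Y_t\in A_t)\}.\tag{2.2}$$
We call $\{A_t\}$ the *union predictor*.

A single region for $Y_{n+1}$ is obtained by drawing $T$ uniformly from $\{1,\ldots,n\}$, feeding the last $T-1$ observations to the predictor, and reporting its $T$-th region. For a stationary process, this region has coverage probability $n^{-1}\sum_tP(Y_t\in A_t)$ and expected volume $n^{-1}\sum_tE|A_t|$. All our upper bounds on $r_n(\mathcal P)$ use this conversion.

### 2.4 Conditioning on the state

Suppose that a vector $X_t\in\mathbf R^d$, for example of lagged responses, is observed before $Y_t$. Let $F(\cdot|x)$ be the conditional distribution of $Y_t$ given $X_t=x$. Then $\mu_{\mathcal C}(\alpha|x)=\mu_{\mathcal C}(\alpha;F(\cdot|x))$ is the volume of the conditional MV-predictor.

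Given a window $\mathcal V$ containing $x$, we run the union predictor only at the times when $X_t\in\mathcal V$. The number of such visits is unknown, so we divide them into consecutive runs of lengths $1,2,4,\ldots$. At the start of a run of length $m$, the score is reset to zero and the horizon is set to $m$. The variable $z$ is never reset, and it stays constant between visits. We call this the *local union predictor*. To cover the whole state space, partition it into windows and use one copy for each.

## 3 Theoretical properties

Below, $c$ denotes a positive constant that does not depend on $n$ and may change from line to line. For a stationary process, $\alpha_{\rm mix}(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the times $t\le0$ and events $B$ determined by the times $t\ge j$.

We begin with the excess mass criterion of Hartigan (1987) and Müller and Sawitzki (1991), for which the answer is exact.

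**Theorem 3.1 (White noise is least favorable)**
*For every $n$,*
$$\inf\ \sup_{y_1,\ldots,y_n\in\mathcal Y}\Big[\sup_{C\in\mathcal C}\sum_{t=1}^n\{1(y_t\in C)-|C|\}-E\sum_{t=1}^n\{1(y_t\in A_t)-|A_t|\}\Big]=nD_n ,$$
*where the infimum is over all randomized rules that construct $A_t$ from $y_1,\ldots,y_{t-1}$. It is attained by* (2.1) *with $\Lambda=u_t=p_t=1$.*

For prediction at a nominal level, we need to measure how regularly a competitor $C$ covers the data. Split $\{1,\ldots,n\}$ into consecutive blocks $Q$ of length $k$, the last one possibly shorter, and put
$$\psi_k(C)=\frac1n\sum_QE\Big[\sum_{t\in Q}\{\alpha-1(Y_t\in C)\}\Big]_+ ,$$
$$\theta_j(C)=\max_{t\le n}E\big|P(Y_t\in C\mid Y_1,\ldots,Y_{t-j})-P(Y_t\in C)\big| .$$

**Theorem 3.2 (Coverage and volume for an arbitrary process)**
*Let $Y_1,\ldots,Y_n$ be any random or deterministic sequence in $\mathcal Y$. The union predictor satisfies $\sum_{i\le t}1(Y_i\in A_i)\ge\alpha t$ for all $t\le n$ and all realizations. For every $C\in\mathcal C$,*
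$$\frac1n\sum_{t=1}^nE|A_t|\ \le\ |C|+2LD_n+\frac{6L^2}{n\eta}+\eta+\Delta(C),\tag{3.1}$$
*where, for every $k\ge1$,*

(i) $\Delta(C)\le L\psi_k(C)+2\eta k$;

(ii) $\Delta(C)\le L\theta_k(C)+2\eta\sum_{j<k}\theta_j(C)$, *provided that $P(Y_t\in C)\ge\alpha$ for all $t$.*

**Remark 3.3** (a) The richness of the class and the dependence in the data enter (3.1) through separate terms. Some term like $\Delta(C)$ is unavoidable, by Srinivas (2025) or by Theorem 3.6(ii) below.

(b) For a stationary process, $\theta_j(C)\le2\alpha_{\rm mix}(j)$. If the mixing coefficients are summable, the choice $\eta=n^{-1/2}$ gives excess volume at most $2LD_n+O(n^{-1/2})$. For independent data,
$$r_n\le2LD_n+7L^2n^{-1/2}.\tag{3.2}$$

(c) Let $D_n\to0$ and $\eta=n^{-1/2}$. By (i) and the ergodic theorem, the upper limit of the left side of (3.1) is at most $\mu_{\mathcal C}(\alpha;F)$ for every stationary ergodic process.

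The next theorem shows that the overfit is not an artifact of our construction. It constrains every valid method, including those whose regions lie outside $\mathcal C$.

**Theorem 3.4 (Converse)**
*Suppose that $|C|\le v<\alpha$ for all $C\in\mathcal C$. Then for $n\ge2$,*
$$D_n\le\frac c{\sqrt n}\Big(\sqrt{\log n}+\sum_{m=1}^n\frac{r_m}{\sqrt m}\Big),\tag{3.3}$$
*where $c$ depends only on $\alpha$ and $v$.*

**Theorem 3.5 (Characterization)**
*Let $\mathcal P$ be a family of stationary processes that contains all i.i.d. sequences and satisfies $\sup_{\mathcal P}\alpha_{\rm mix}(j)\to0$ as $j\to\infty$. The following statements are equivalent:*

(i) $r_n\to0$;

(ii) $D_n(\mathcal C_v)\to0$ *for every $v\in(0,\alpha)$;*

(iii) $r_n(\mathcal P)\to0$.

Let $\mathcal P_b$ be the family of all stationary processes with $\alpha_{\rm mix}(j)\le j^{-b}$ for $j\ge1$.

**Theorem 3.6 (Minimax rates)**
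*Suppose that $\sup_{\mathcal C}|C|<\alpha$, and let $0<a<1/2$.*

(i) *We have $r_n=O(n^{-a})$ if and only if $D_n=O(n^{-a})$, and $r_n\asymp n^{-a}$ if and only if $D_n\asymp n^{-a}$.*

(ii) *Suppose also that some member of $\mathcal C$ has positive volume. For $0<b<1$ and all large $n$,*
$$c^{-1}\{r_n+n^{-b/(1+b)}\}\le r_n(\mathcal P_b)\le c\{D_n+n^{-b/(1+b)}\}.$$
*If in addition $D_n\asymp n^{-a}$, then $r_n(\mathcal P_b)\asymp n^{-a}+n^{-b/(1+b)}$ for every $b>0$.*

**Remark 3.7** (a) In the last situation, dependence leaves the rate unchanged exactly when $b\ge a/(1-a)$. This range includes coefficients that are not summable. The step size used in the proof depends on $b$.

(b) If $r_n=O(n^{-1/2})$, then (3.3) gives only $D_n=O(n^{-1/2}\log n)$. We do not know whether the logarithm is needed.

We now turn to conditional prediction. Let $\mathcal T=\{t\le n:X_t\in\mathcal V\}$, and let $N=E(\#\mathcal T)>0$. Either of the following conditions will suffice.

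(A1) The distribution of $Y_t$, given $X_t$ and all earlier pairs, is $F(\cdot|X_t)$. In this case put $\kappa=0$ and
$$\beta=\sup_{x'\in\mathcal V}\ \sup_{B\ \rm Borel}|F(B|x')-F(B|x)| .$$

(A2) The process $\{(X_t,Y_t)\}$ is strictly stationary, with mixing coefficients $\alpha_{\rm mix}(j)$. In this case put
$$\beta=\sup_{C\in\mathcal C}|P(Y_0\in C|X_0\in\mathcal V)-F(C|x)|,\qquad 
\kappa=\sum_{j\ge1}\frac{\min\{P(X_0\in\mathcal V,X_j\in\mathcal V),\ \alpha_{\rm mix}(j)\}}{P(X_0\in\mathcal V)} .$$

**Theorem 3.8 (Conditional prediction)**
*Let* (A1) *or* (A2) *hold, and let $D_m\le Mm^{-a}$ for all $m$, where $0<a\le1/2$. At every time, the local union predictor has covered at least a fraction $\alpha$ of the responses at its visits to $\mathcal V$. Moreover,*
$$\frac1NE\sum_{t\in\mathcal T}|A_t|\le\mu_{\mathcal C}(\alpha|x)+\varepsilon_N,\qquad
\varepsilon_N=L\beta+c\Big\{N^{-a}+\frac1{N\eta}+\eta(1+\kappa)\Big\},\tag{3.4}$$
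*where $c$ depends only on $\alpha$ and $M$. Suppose further that* (A1) *holds and that $F(\cdot|x)$ has a density $g$ with a level set $\Gamma=\{g\ge\lambda\}\in\mathcal C$ of probability $\alpha$. Then*
$$\frac1NE\sum_{t\in\mathcal T}\int_{A_t\triangle\Gamma}|g(y)-\lambda|\,dy\le\beta+\lambda\varepsilon_N .\tag{3.5}$$

**Remark 3.9** (a) Condition (A1) covers nonlinear autoregressions with values in $\mathcal Y$. It requires neither stationarity nor mixing. If $g$ has no flat part at the level $\lambda$, then (3.5) shows that the regions approach $\Gamma$ on average as $\varepsilon_N\to0$. Their coverage probabilities given the whole past then approach $\alpha$ in the same sense.

(b) Under (A2), let $\mathcal V$ be a cube of side $h$ centered at $x$. Assume that the density of $X_t$ is positive at $x$, that this density and the functions $F(C|\cdot)$ have uniformly bounded second derivatives, and that the pairs $(X_0,X_j)$ have uniformly bounded densities. Then $N\asymp nh^d$ and $\beta=O(h^2)$. Also $\kappa=O(1)$ as soon as $\alpha_{\rm mix}(j)=O(j^{-2})$.

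With $\eta=(nh^d)^{-1/2}$, the excess volume is therefore $O\{h^2+(nh^d)^{-1/2}\}$ for every class with Lebesgue bracketing exponent $\gamma<1$. Polonik and Yao (2000) reach this order for $\gamma<1/3$ under geometric mixing. Their results are limit laws for a different estimator, and they allow unbounded responses.

## 4 Examples

**Example 1.** For a class of VC dimension $V$, we have $D_n\le c\sqrt{V/n}$ (Boucheron, Lugosi and Massart 2013, Chapter 13). The regret in Theorem 3.1 is thus at most $c\sqrt{Vn}$ for every sequence, however irregular the boundaries of the sets. This differs from classification, where even a class of VC dimension one may be unlearnable on individual sequences (Littlestone 1988).

For unions of at most $k$ intervals, $G_t$ is a weighted count of points minus a multiple of length. It can be maximized by dynamic programming over the ordered points. Whether $y\in R_t$ is decided by one more maximization, over the sets containing $y$.

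**Example 2.** Suppose that the bracketing entropy of $\mathcal C$ for Lebesgue measure is $O(\epsilon^{-\gamma})$. Then $D_n$ is $O(n^{-1/2})$ for $\gamma<1$, $O(n^{-1/2}\log n)$ for $\gamma=1$, and $O(n^{-1/(1+\gamma)})$ for $\gamma>1$; see Dudley (1982) and Han (2021). The closed convex subsets of $[0,1]^{d'}$ have $\gamma=(d'-1)/2$ (Bronshtein 1976). With $d'=2$, (3.2) proves the claim made for the first toy model.

Now let $d'\ge4$, and consider the convex sets of volume below some $v\in(0,\alpha)$. A small ball has of the order of $n^{(d'-1)/(d'+1)}$ disjoint caps of volume $1/n$. Cutting off those that contain no sample point shows that $D_n\ge cn^{-2/(d'+1)}$. Theorem 3.6 gives
$$r_n(\mathcal P_b)\asymp n^{-2/(d'+1)}+n^{-b/(1+b)} ,$$
with no assumption on the marginal distribution.

**Example 3.** A bound on the total volume cannot be dispensed with in Example 1. Take a rooted tree of depth $n$ in which each inner node has $n^2$ children. Assign disjoint cells of length $n^{-2}$ in $\mathbf R$ to the nodes other than the root. The unions of the cells along paths from the root to a leaf form a class of VC dimension one.

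Starting at the root, let $Y_t$ be uniform on the cells of the children of the current node, and move to the child that is hit. The conditional density of $Y_t$ is at most one, so every predictor has $E\{1(Y_t\in A_t)-|A_t|\}\le0$. The realized path has total excess mass $n-1$. The minimax regret is therefore at least $n-1$.

## 5 Appendix: Proofs

All the upper bounds rest on the following deterministic lemma. Let $\phi_t(y)$ be the probability that $y\in R_t$, computed over the random numbers drawn at time $t$ only. The corresponding expected volume of $R_t$ is $\int\phi_t$.

**Lemma 5.1** *For all observations, weights and prices, and all $t\le n$,*
$$\sum_{i\le t}u_i\Big\{p_i\phi_i(Y_i)-\int\phi_i\Big\}\ \ge\ \sup_{\mathcal C}S_t-\Lambda nD_n-\sqrt{n(\Lambda-1)} .$$

**Proof:** For set functions $s$ of the kind occurring in §2.3, define
$$\Phi_t(s)=E\sup_{C\in\mathcal C}\Big\{s(C)+\sum_{i=t+1}^n\zeta_i(C)\Big\}.$$
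This functional is convex and nondecreasing. It satisfies $\Phi_{t-1}(s)=E\Phi_t(s+\zeta)$ and $\Phi_t(s)\ge\sup s$. Write $\delta_y(C)=1(y\in C)$, $s(C)=S_{t-1}(C)-u_t|C|$ and $w=u_tp_t$.

Fix the noise terms, and put $\gamma(y)=\sup G_t-\sup_{C\ni y}G_t(C)\in[0,\infty]$. Then $y\in R_t$ if and only if $\gamma(y)<w\xi$. Also
$$\sup(G_t+w\delta_y)-\sup G_t=\{w-\gamma(y)\}_+ .$$
Averaging over $\xi$ and the noise gives
$$w\phi_t(y)=\Phi_t(s+w\delta_y)-\Phi_t(s).\tag{5.1}$$

Since $w\le u_t\Lambda$, convexity implies
$$u_t\Lambda\,\phi_t(y)\le\Phi_t(s+u_t\Lambda\delta_y)-\Phi_t(s).$$
This also holds when $w=0$, because then $\phi_t=0$. Integrating over $y$ and dividing by $\Lambda$, we get
$$u_t\int\phi_t\le E\Phi_t(S_{t-1}+u_t\zeta)-\Phi_t(s)\le\Phi_{t-1}(S_{t-1})-\Phi_t(s).\tag{5.2}$$
For the last step, note that $u\mapsto E\Phi_t(S_{t-1}+u\zeta)$ is convex and, by Jensen's inequality, minimal at zero. It is therefore nondecreasing on $[0,1]$.

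Subtracting (5.2) from (5.1) at $y=Y_t$ yields
$$u_t\Big\{p_t\phi_t(Y_t)-\int\phi_t\Big\}\ge\Phi_t(S_t)-\Phi_{t-1}(S_{t-1}).$$
The sum in the lemma is thus at least $\sup S_t-\Phi_0(0)$. Finally,
$$\sum_{i\le n}\zeta_i(C)=\Lambda\sum_{i\le n}J_i\{1(U_i\in C)-|C|\}+|C|\sum_{i\le n}(\Lambda J_i-1).$$
Since $mD_m$ is nondecreasing and $\mathrm{Var}(\Lambda J_i)=\Lambda-1$, we obtain $\Phi_0(0)\le\Lambda nD_n+\sqrt{n(\Lambda-1)}$.

q.e.d.

**Proof of Theorem 3.1:** The upper bound is Lemma 5.1 with $\Lambda=u_t=p_t=1$. For the lower bound, let the $y_t$ be independent and uniform. Every rule then has $E\{1(y_t\in A_t)-|A_t|\}=0$, so its average regret is $nD_n$.

q.e.d.

**Proof of Theorem 3.2:** Put $I_t=1(Y_t\in A_t)$ and $H_t=1(Y_t\in C)$. If $z_t\ge2L$, then $A_t=\mathcal Y$ and $z$ decreases. Otherwise $z$ increases by at most $\eta$. Hence $z_{t+1}\le z_1$ for all $t$, which by (2.2) is the coverage statement.

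Let $E_t$ denote expectation over the random numbers drawn at time $t$. Then
$$E_t\{|A_t|+z_t(\alpha-I_t)\}=(1-u_t)(1-z_t/L)+u_t\Big[\int\phi_t+z_t\{\alpha-\phi_t(Y_t)\}\Big].$$
The first term is not positive, because $u_t<1$ only if $z_t>L$. Replacing $z_t$ by $p_t$ does not decrease the second term, since $\phi_t=0$ when $z_t\le0$ and $u_t=0$ when $z_t\ge2L$. Thus
$$E_t\{|A_t|+z_t(\alpha-I_t)\}\le u_tp_t\alpha-u_t\Big\{p_t\phi_t(Y_t)-\int\phi_t\Big\}.\tag{5.3}$$
Squaring (2.2) and summing gives
$$-\sum_{i\le t}z_i(\alpha-I_i)\le\frac{z_1^2}{2\eta}+\frac{\eta t}2\le\frac{9L^2}{2\eta}+\frac{\eta t}2 .\tag{5.4}$$

Write $w_t=u_tp_t$, and define
$$\Delta(C)=\frac1nE\sum_{t\le n}w_t(\alpha-H_t).\tag{5.5}$$
Combining (5.3), (5.4) and Lemma 5.1, and using $u_t\le1$, we find
$$\frac1n\sum_tE|A_t|\le|C|+\Delta(C)+2LD_n+\sqrt{\frac{2L}n}+\frac{9L^2}{2n\eta}+\frac\eta2 .$$
Since $\sqrt{2L/n}\le L/(n\eta)+\eta/2$, this implies (3.1).

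As a function of $z=z_t$, the weight $w_t$ equals $z$ on $[0,L]$, equals $z(2-z/L)$ on $[L,2L]$, and vanishes elsewhere. Consequently
$$w_1=0,\qquad0\le w_t\le L,\qquad|w_{t+1}-w_t|\le2\eta .\tag{5.6}$$
Replacing $w_t$ in each block by its value at the start of the block proves (i).

For (ii), bound $\alpha-H_t$ by $EH_t-H_t$. Put $w_t=0$ for $t\le0$, and write
$$w_t=w_{t-k+1}+\sum_{j=1}^{k-1}(w_{t-j+1}-w_{t-j}).$$
Given the random numbers, the first term is a function of $Y_1,\ldots,Y_{t-k}$, and the $j$-th difference is a function of $Y_1,\ldots,Y_{t-j}$. By (5.6),
$$E\,w_t(EH_t-H_t)\le L\theta_k(C)+2\eta\sum_{j<k}\theta_j(C).$$

q.e.d.

**Proof of Theorem 3.4:** Constants in this proof depend only on $\alpha$ and $v$. Fix $n$. For $m\le n$, choose a region $\widehat A_m$ based on $m$ observations that is valid for all i.i.d. sequences and has excess volume at most $\rho_m=r_m+1/n$. Put
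$$\epsilon=n^{-1/2}\Big(1+\sum_{m\le n}\rho_m/\sqrt m\Big).$$
Since $\rho_m$ is nonincreasing,
$$\rho_m\le\epsilon\sqrt{n/m},\qquad m\le n.\tag{5.7}$$

The overfit is unchanged when $\mathcal C$ is replaced by $\mathcal C_0$. Fix a point $y_0$ for which $\mathcal D=\{C\in\mathcal C_0:y_0\in C\}$ is not empty. In Steps 1 to 4 we prove that
$$D_n(\mathcal D)\le c\epsilon .\tag{5.8}$$
We first approximate $\mathcal D$ by finitely many sets. The third toy model shows that this cannot suffice, and the main work is to count the points that fall in the remainders.

*Step 1: test distributions.* Put $\ell_0=(1-\alpha)/(1-v)<1$ and $\tau=(1-\ell_0)/3$. Take $B\in\mathcal D$, $\delta\in[0,1/2]$, and a finitely supported measure $\nu$ of mass at most $\tau$. Let $F$ be the sum of

- the measure with Lebesgue density $\ell(1+\tau1_B)$, where $\ell=(1-\alpha)/(1-|B|+2\delta)$;
- the measure $\nu$;
- an atom at $y_0$ that brings the total mass to one.

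Here $(1-\alpha)/2\le\ell\le\ell_0$, so the last atom has mass at least $\tau$.

Suppose that some $C\in\mathcal D$ carries $\nu$ and satisfies $|B\triangle C|\le\delta$. We claim that, for some constant $c_1\ge1$,
$$E_F\{|\widehat A_m\triangle B|+\nu(\widehat A_m^c)\}\le c_1(\rho_m+\delta).\tag{5.9}$$
Indeed, $F(C^c)\le\ell(1-|B|+2\delta)=1-\alpha$, so $E_F|\widehat A_m|\le|B|+\delta+\rho_m$. With $x_1=E_F|\widehat A_m\setminus B|$ and $x_2=E_F|B\setminus\widehat A_m|$, this says
$$x_1-x_2\le\delta+\rho_m .$$
Validity gives
$$\ell(1-|B|+2\delta)\ge E_FF(\widehat A_m^c)\ge\ell(1-|B|-x_1)+\ell(1+\tau)x_2+E_F\nu(\widehat A_m^c).$$
Hence $\ell\tau x_2+E_F\nu(\widehat A_m^c)\le3\delta+\rho_m$, and (5.9) follows. Note that $F$ does not depend on $C$.

*Step 2: a finite approximation.* Put $c_2=8c_1$. We may assume $c_2\epsilon\le1/2$, since otherwise (5.8) is trivial. Let $\delta_i=2^{-i}$, and let $i^*\ge1$ be the largest $i$ with $\delta_i\ge c_2\epsilon$. For $1\le i\le i^*$, put
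$$m_i=\min\{m:\ c_2\rho_m\le\delta_i\}.$$
By (5.7), $m_i\le n$.

Consider finitely many members of $\mathcal D$ whose mutual distances $|B\triangle B'|$ lie in $(\delta_i,4\delta_i]$. Let $F_B$ be the distribution of Step 1 with $\delta=0$ and $\nu=0$. By (5.9) with $C=B$ and Markov's inequality, the member nearest to $\widehat A_{m_i}$ is $B$ with $F_B$-probability at least $3/4$.

With respect to Lebesgue measure plus a unit mass at $y_0$, the densities of the $F_B$ are bounded above and below by positive constants. Their $L_1$-distances are at most $c|B\triangle B'|$. Their Kullback-Leibler divergences are therefore at most $c\delta_i$. By Fano's inequality (6.1), the logarithm of the number of members is at most
$$\chi_i=c(1+m_i\delta_i).$$

Construct nested partitions of $\mathcal D$ as follows. At level $0$ there is one cell, with an arbitrary member as center. In each cell of level $i-1$, choose a maximal subset with mutual distances greater than $\delta_i$. Assign each set in the cell to a nearest element of this subset.

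Let $\pi_iC$ be the center assigned to $C$ at level $i$. Then $|C\triangle\pi_iC|\le\delta_i$ and $|\pi_iC\triangle\pi_{i-1}C|\le2\delta_i$. A cell of level $i-1$ has diameter at most $4\delta_i$. Hence there are at most $\exp(\bar\chi_i)$ cells of level $i$, where $\bar\chi_i=\chi_1+\cdots+\chi_i$.

We have $\sqrt{m_i}\le1+\sum_{m<m_i}m^{-1/2}$. For fixed $m$, the indices $i$ with $m<m_i$ satisfy $\delta_i<c_2\rho_m$, so their $\delta_i$ sum to at most $2c_2\rho_m$. Therefore $\sum_{i\le i^*}\delta_i\sqrt{m_i}\le c\sqrt n\,\epsilon$, and
$$\sum_{i\le i^*}\sqrt{\delta_i\bar\chi_i}\le\sum_{j\le i^*}\sqrt{\chi_j}\sum_{i\ge j}\sqrt{\delta_i}\le c\sum_{j\le i^*}\big(\sqrt{\delta_j}+\delta_j\sqrt{m_j}\big)\le c\sqrt n\,\epsilon .\tag{5.10}$$
In particular,
$$\bar\chi_i\le cn\epsilon^2/\delta_i\le cn\epsilon\le cn\delta_i .$$
Apply the maximal inequality (6.2) to the differences $1_{\pi_iC}-1_{\pi_{i-1}C}$ and sum over $i$. Writing $\pi=\pi_{i^*}$, we obtain
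$$E\sup_{C\in\mathcal D}\{P_n(\pi C)-|\pi C|\}\le c\sum_{i\le i^*}\sqrt{\delta_i\bar\chi_i/n}\le c\epsilon .\tag{5.11}$$

*Step 3: few tuples fit into a remainder.* From now on $\delta=\delta_{i^*}$, so that $\epsilon\le\delta\le2c_2\epsilon$ and $n\delta\ge1$. For $B\in\mathcal D$, put
$$\mathcal E_k=\bigcup_{C\in\mathcal D:\ |C\triangle B|\le\delta}(C\setminus B)^k\ \subset\ \mathcal Y^k .$$
We claim that, for some constant $c_3\ge1$, its product measure satisfies
$$|\mathcal E_k|\le(c_3\delta)^k\qquad\text{for all }k\ge n\delta .\tag{5.12}$$

Assume $|\mathcal E_k|>0$, and let $Z=(Z_1,\ldots,Z_k)$ be uniform on $\mathcal E_k$. Its coordinates are exchangeable, almost surely distinct, and outside $B$. Let $q_j$ be the conditional density of $Z_j$ given $Z_{<j}=(Z_1,\ldots,Z_{j-1})$. Then
$$\log(1/|\mathcal E_k|)=\sum_{j=1}^kK_j,\qquad K_j=E\log q_j(Z_j)\ge0.\tag{5.13}$$
We bound $K_j$ from below by using the regions $\widehat A_m$ to predict $Z_j$ from $Z_{<j}$.

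Put $i=\min(j,\lfloor n\delta\rfloor)$, and take an integer $m$ with $i/(2\tau)\le m\le n$. Let $\nu$ give mass $1/(2m)$ to each of $Z_{j-i+1},\ldots,Z_j$. Given $Z$, draw $m$ observations from the distribution $F$ of Step 1 determined by $B$, $\delta$ and $\nu$.

By the definition of $\mathcal E_k$, (5.9) applies for every value of $Z$. By (5.7), its right side is at most $2c_1\delta\sqrt{n/m}$. Exchangeability then gives
$$E|\widehat A_m\setminus B|\le2c_1\delta\sqrt{n/m},\qquad P(Z_j\notin\widehat A_m)\le4c_1\delta\sqrt{nm}/i .$$

The event that no observation equals $Z_j$ has probability $(1-1/(2m))^m\ge1/2$, whatever the value of $Z$. Conditioning on it leaves the law of $Z$ unchanged. It also makes the law of the sample depend on $Z_{<j}$ only. Under this conditioning, $A=\widehat A_m\setminus B$ is a random set that is independent of $Z_j$ given $Z_{<j}$, and
$$E|A|\le4c_1\delta\sqrt{n/m},\qquad P(Z_j\notin A)\le8c_1\delta\sqrt{nm}/i .\tag{5.14}$$

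Put $\sigma=n\delta^2/i$. We show that
$$K_j\ge\log(1/\sigma)-c .\tag{5.15}$$
This is trivial if $\sigma>2\tau$. Otherwise, let $s^*\ge0$ be the largest integer with $4^{s^*}\sigma\le2\tau$. For $0\le s\le s^*$, use (5.14) with $m=\lceil i/(4^s\sigma)\rceil$.

This choice is admissible, since $m\ge i/(2\tau)$ and $i/\sigma=i^2/(n\delta^2)\le n$. It also satisfies $m\le2i/(4^s\sigma)$. We obtain sets $A^{(s)}$, generated independently from $Z_{<j}$, with
$$E|A^{(s)}|\le4c_12^s\sigma,\qquad P(Z_j\notin A^{(s)})\le12c_12^{-s}.$$

Define
$$f=1+\sum_{s=0}^{s^*}(4^s\sigma)^{-1}1_{A^{(s)}} .$$
Then $E\int f\le1+8c_1$. Conditional independence and Jensen's inequality give
$$E\log f(Z_j)-K_j=E\log\frac{f(Z_j)}{q_j(Z_j)}\le\log E\int f\le c .$$

Let $s_1$ be the first $s$ with $Z_j\in A^{(s)}$, and put $s_1=s^*+1$ if there is none. In both cases $f(Z_j)\ge2\tau/(4^{s_1}\sigma)$. Moreover,
$$Es_1\le\sum_{s\le s^*}P(Z_j\notin A^{(s)})\le24c_1 .$$
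Hence $E\log f(Z_j)\ge\log(1/\sigma)-c$, which proves (5.15).

Finally, $\sigma\le2\delta\max(1,n\delta/j)$, and
$$\sum_{j\le k}\log\max(1,n\delta/j)\le\int_0^{n\delta}\log(n\delta/x)\,dx=n\delta\le k .$$
Inserting (5.15) into (5.13) gives $\log(1/|\mathcal E_k|)\ge k\log(1/\delta)-ck$. This is (5.12).

*Step 4: the remainders.* Put $W=\sup_{C\in\mathcal D}nP_n(C\setminus\pi C)$. If $W\ge k$, then some $k$ sample points form an element of the set $\mathcal E_k$ belonging to one of the centers. For $k\ge9c_3n\delta$, (5.12) gives
$$P(W\ge k)\le e^{\bar\chi_{i^*}}\binom nk(c_3\delta)^k\le e^{\bar\chi_{i^*}}\Big(\frac{3c_3n\delta}k\Big)^k\le e^{\bar\chi_{i^*}-k}.$$
Hence $EW\le c(n\delta+\bar\chi_{i^*}+1)\le cn\epsilon$. Since
$$P_n(C)-|C|\le P_n(\pi C)-|\pi C|+\delta+P_n(C\setminus\pi C),$$
(5.8) follows from (5.11).

*Step 5: removing the point $y_0$.* A set that contains no sample point has $P_n(C)-|C|\le0$. Let $P_n^{(i)}$ be the empirical distribution with $U_i$ replaced by an independent copy. Put
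$$T_i=\sup\{P_n^{(i)}(C)-|C|:\ C\in\mathcal C_0,\ U_i\in C\},$$
and $T_i=0$ if there is no such set. Then
$$\sup_{\mathcal C}\{P_n(C)-|C|\}\le1/n+\max(0,T_1,\ldots,T_n).$$
By (5.8), $E(T_i|U_i)\le c\epsilon$. Given $U_i$, the variable $T_i$ changes by at most $1/n$ when one point is altered. Inequality (6.3) yields
$$D_n\le1/n+c\epsilon+\sqrt{\log(n+1)/(2n)},$$
which implies (3.3).

q.e.d.

**Proof of Theorem 3.5:** Clearly (iii) implies (i). Passing from $\mathcal C$ to $\mathcal C_v$ does not increase $r_m$. If $r_m\to0$, the right side of (3.3) tends to zero. Thus (i) implies (ii).

Assume (ii) and fix $v\in(0,\alpha)$. Run the union predictor with $\eta=n^{-1/2}$ for the class $\mathcal C_v\cup\{\mathcal Y\}$, whose overfit is $D_n(\mathcal C_v)$. If $\mu_{\mathcal C}(\alpha;F)<v$, Theorem 3.2(ii) bounds the excess volume by
$$2L\sup_{\mathcal P}\alpha_{\rm mix}(k)+o(1)$$
for each fixed $k$, uniformly over $\mathcal P$.

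By (5.5), $\alpha\Delta(\mathcal Y)+(1-\alpha)\Delta(\emptyset)=0$. Averaging (3.1) over these two sets shows that the expected volume is always at most $\alpha+o(1)$. So if $\mu_{\mathcal C}(\alpha;F)\ge v$, the excess volume is at most $\alpha-v+o(1)$, again uniformly. Letting $k\to\infty$ and $v\uparrow\alpha$ proves (iii).

q.e.d.

**Proof of Theorem 3.6:** The first equivalence in (i) follows from (3.2) and (3.3). The same inequalities show that $r_n\asymp n^{-a}$ implies $D_n\asymp n^{-a}$.

Conversely, let $D_n\asymp n^{-a}$, so that $r_m=O(m^{-a})$. Apply (3.3) at sample size $Kn$, and use $r_m\le r_n$ for $m>n$. This gives
$$K^{-a}n^{-a}\le c\Big\{\sqrt{\frac{\log(Kn)}{Kn}}+K^{-1/2}n^{-a}+r_n\Big\},$$
with $c$ independent of $K$. As $a<1/2$, a large fixed integer $K$ yields $r_n\ge c^{-1}n^{-a}$ for large $n$.

For the upper bound in (ii), use Theorem 3.2(ii) with $\eta=n^{-1/(1+b)}$, $k=\lceil1/\eta\rceil$ and $\theta_j\le2j^{-b}$. The last three terms of (3.1) are then $O(\eta^b)$. Since $r_n(\mathcal P_b)\ge r_n$, it remains to prove a lower bound of order $n^{-b/(1+b)}$.

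Take $B\in\mathcal C$ with $0<|B|<\alpha$. Put $k=\lceil n^{1/(1+b)}\rceil$ and $q=1/(4n)$. At every integer time, toss an independent coin with success probability $q$. Call $t$ *marked* if there is a success in $(t-k,t]$. This has probability
$$\omega=1-(1-q)^k\in[qk/2,\,qk].$$

Define $\alpha_0$ by $(1-\omega)(1-\alpha_0)=1-\alpha$. Let $F_0$ spread mass $\alpha_0$ uniformly over $B$, and the remaining mass uniformly over $B^c$. Given the coins, let the $Y_t$ be independent, uniform on $B$ at marked times and with law $F_0$ otherwise. This process is stationary and has $P(Y_t\in B)=\alpha$.

Its mixing coefficients vanish for $j\ge k$. Outside an event of probability at most $\omega$, the sequence $(Y_t)_{t\ge1}$ agrees with the one obtained by ignoring the coins at times $t\le0$, and the latter is independent of the past. Hence $\alpha_{\rm mix}(j)\le\omega\le k^{-b}$ for $j<k$. The process therefore belongs to $\mathcal P_b$.

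Let $\widehat A$ be valid for $\mathcal P_b$. For large $n$, the conditional density of $Y_{n+1}$ given the past is at least one on $B$. On $B^c$ it is at most $g_0=(1-\alpha_0)/(1-|B|)$, which tends to a limit less than one. Validity gives
$$0\le P(Y_{n+1}\in\widehat A)-P(Y_{n+1}\in B)\le g_0E|\widehat A\setminus B|-E|B\setminus\widehat A| .$$
The excess volume is thus at least
$$E|\widehat A|-|B|\ge(1-g_0)E|\widehat A\setminus B| .$$

With probability at least $1-2nq=1/2$, none of the times $1,\ldots,n$ is marked. The sample is then i.i.d. with law $F_0$. Validity for that i.i.d. process requires
$$g_0E_{F_0}|\widehat A\setminus B|\ge\alpha-\alpha_0\ge(1-\alpha)\omega .$$
The excess volume is therefore at least a constant multiple of $\omega\asymp n^{-b/(1+b)}$.

The last assertion follows from (i) when $b<1$. When $b\ge1$, use $r_n\le r_n(\mathcal P_b)\le r_n(\mathcal P_{b'})$ with $b'=a/(1-a)<1$.

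q.e.d.

**Proof of Theorem 3.8:** The coverage statement follows from $z_t\le z_1$, as before. Take $C\in\mathcal C$ with $F(C|x)\ge\alpha$; if there is none, (3.4) is trivial. Keep the notation $I_t$, $H_t$ and $w_t$, where $w_t$ is constant between visits.

Apply (5.3) at each visit, (5.4) to all the visits, and Lemma 5.1 to each run, including an unfinished one. A run of length $m$ has begun only if $m\le\#\mathcal T$. Its error term in Lemma 5.1 is at most $cm^{1-a}$. These terms sum to at most $c(\#\mathcal T)^{1-a}$, so by Jensen's inequality
$$E\sum_{t\in\mathcal T}|A_t|\le N|C|+cN^{1-a}+\frac{9L^2}{2\eta}+\frac{\eta N}2+E\sum_{t\in\mathcal T}w_t(\alpha-H_t).\tag{5.16}$$

Under (A1), we may replace $H_t$ in the last term by $F(C|X_t)\ge\alpha-\beta$. That term is then at most $L\beta N$.

Under (A2), put
$$e_t=1(X_t\in\mathcal V)\{P(Y_0\in C|X_0\in\mathcal V)-H_t\},$$
which has mean zero. The last term of (5.16) is at most $L\beta N+\sum_{t\le n}Ew_te_t$. Now $w_t=\sum_{i<t}(w_{i+1}-w_i)$. Given the random numbers, the $i$-th difference is determined by the data up to time $i$, and its modulus is at most $2\eta1(X_i\in\mathcal V)$. This bound and the covariance inequality (6.4) give
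$$|E(w_{i+1}-w_i)e_t|\le8\eta\min\{P(X_i\in\mathcal V,X_t\in\mathcal V),\ \alpha_{\rm mix}(t-i)\}.$$
Hence $\sum_tEw_te_t\le8\eta\kappa N$. Taking the infimum over $C$ proves (3.4).

For (3.5), note that every Borel set $A$ satisfies
$$\int_{A\triangle\Gamma}|g-\lambda|=\lambda(|A|-|\Gamma|)+\alpha-F(A|x).$$
Under (A1), the coverage statement gives
$$E\sum_{t\in\mathcal T}\{\alpha-F(A_t|x)\}\le\beta N+E\sum_{t\in\mathcal T}(\alpha-I_t)\le\beta N .$$
Now use (3.4) and $\mu_{\mathcal C}(\alpha|x)\le|\Gamma|$.

q.e.d.

## 6 Addendum

The proofs use four standard inequalities. The first three can be found in Tsybakov (2009) or Boucheron, Lugosi and Massart (2013), and the last in Bosq (1996).

*Fano's inequality.* Suppose that $M$ distributions have mutual Kullback-Leibler divergences at most $K$. If a randomized rule identifies each of them from $m$ independent observations with probability at least $3/4$, then
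$$\tfrac34\log M\le mK+\log2 .\tag{6.1}$$

*Maximal inequality.* If $|f_j|\le1$ and $\int f_j^2\le\sigma^2$ for $1\le j\le M$, then
$$E\max_j\Big(\int f_j\,dP_n-\int f_j\Big)\le\sqrt{\frac{2\sigma^2\log M}n}+\frac{\log M}n .\tag{6.2}$$

*Bounded differences.* If a function $T$ of $n$ independent variables changes by at most $1/n$ when one variable is altered, then for all real $s$,
$$E\exp\{s(T-ET)\}\le\exp\{s^2/(8n)\}.\tag{6.3}$$
The maximum of $M$ centered variables with this bound on their moment generating functions, independent or not, has mean at most $\sqrt{\log M/(2n)}$.

*Covariance inequality.* If $V_1$ is determined by the times $t\le i$ and $V_2$ by the times $t\ge i+j$, then
$$|\mathrm{Cov}(V_1,V_2)|\le4\alpha_{\rm mix}(j)\|V_1\|_\infty\|V_2\|_\infty .\tag{6.4}$$
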